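# Scale-Free Model Aggregation: The minimax value of an error model for combining black box predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Black box models of one quantity can be combined with input-dependent weights, either by fitting the weights directly or by also learning how large the errors are. We determine what the second step is worth when errors may span any number of orders of magnitude. Given the input, the errors are assumed centered Gaussian, with an arbitrary covariance field and an arbitrary input distribution. An aggregate is judged by its average loss of efficiency against the pointwise minimal variance aggregate.

Let the class of weights have pseudo-dimension $d$ and approximation error $a$. Let the weights and a model of the error size have joint pseudo-dimension $D$, and let that model be off by more than a factor of two on a fraction $b$ of the inputs. With $N$ samples, the minimax loss, in the worst case over such classes, is

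$$a+\min\Big\{\,b+\frac DN,\ \ \Big(\frac dN\Big)^{1/2}\Big(\frac dN+a\Big)^{1/4}\Big\}$$

up to a factor $O(\log^2N)$. One estimator attains this without knowing $a$ or $b$. An accurate error model thus gives the rate $D/N$. Without one, the optimal rate is $(d/N)^{3/4}$ for a well-specified class of weights, and the optimal remainder in an oracle inequality is $(d/N)^{2/3}$. The estimator compares logarithms of errors in pairs. We do not claim that it is computationally efficient.

## 1 Introduction

Scientific computing often supplies several approximations of the same quantity, and their accuracy can change enormously from one input to the next. A solver may return nine correct digits on a smooth problem and none near a shock. A good combination should be close to the best available one at most inputs, on the scale of the errors made there.

Bourdais and Owhadi (2025) compare two strategies. Minimal Empirical Error Aggregation (MEEA) fits the weights by least squares. Minimal Empirical Variance Aggregation (MEVA) learns the error variances and derives the weights from them. Their experiments favor MEVA, especially when it regresses logarithms of errors, and they note that MEEA has no evident logarithmic version.

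Their theorem concerns one fixed input, where the two methods in fact converge at the same rate. With finite fourth moments and an invertible second moment matrix, the excess risk of MEEA is a quadratic form in a $\sqrt N$-consistent estimate. It is therefore $O_P(1/N)$, and the coefficient of $N^{-1/2}$ in that theorem tends to zero. The regime that motivates their work, where $N$ samples must serve all inputs, is left open. We show that in this regime an error model has a polynomial advantage over every rule that lacks one, and we determine the size of the advantage.

**Related work.** Minimal variance weights go back to Bates and Granger (1969). Minimax aggregation theory bounds an additive excess of global squared error (Tsybakov, 2003; Peng, 2026), a criterion dominated by the inputs with the largest errors. Carroll (1982) and Robinson (1987) show that, for a fixed regular law, estimating a variance function costs nothing asymptotically. Guerre and Wang (2026) study estimated weights for a growing number of estimators. Our bounds are uniform over covariance fields, and in this uniform sense the variance has a cost.

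The closest work concerns the common mean of Gaussians with unknown, unequal variances (Chierichetti et al., 2014; Liang and Yuan, 2020; Compton and Valiant, 2024; Han et al., 2026) and its extension to linear regression (Compton and Schramm, 2026). The threshold of $N^{1/4}$ accurate observations in the mean problem is the one-parameter form of our exponent $3/4$. The idea of hiding accurate observations among inaccurate ones also comes from this literature. We add arbitrary function classes and designs, noise that depends arbitrarily on the input, misspecification, and the price of an error model.

Our estimator borrows bounded pairwise contrasts from $\rho$-estimation (Baraud et al., 2017). One of its tests is a form of regression depth (Rousseeuw and Hubert, 1999).

**Contributions.** For centered, conditionally Gaussian errors and classes of finite pseudo-dimension, we prove the following.

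- **The value of an error model.** Theorems 1 and 2 give the minimax rate in the abstract, jointly in $d,D,a,b,N$, up to logarithms and in the worst case over classes. Without an error model, the lower bound holds for two models and every linear space of continuous weights on a cube.
- **A logarithmic form of direct aggregation.** Section 3.3 constructs the estimator. Theorem 3 extends its guarantee to regression with symmetric unimodal noise that is regular at its mode and has an arbitrary input-dependent scale.
- **A separation of the two original methods.** For independent errors with log-linear variances, MEVA with the logarithmic loss converges uniformly at rate $1/N$. MEEA over the same weights is not uniformly consistent (Propositions 1 and 2).

Section 2 sets up the problem. Section 3 states the main theorems and defines the estimator, and Section 4 draws consequences. The proofs are in the appendices.

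## 2 Pointwise aggregation

### 2.1 The best aggregate when the covariance field is known

Let $X$ be an input with any distribution, $Y$ the target, and $M\in\mathbb R^n$ the model outputs. We assume

$$M=Y\mathbf 1+Z,\qquad Z\mid X\sim\mathcal N(0,A(X)),\tag{1}$$

where $A(x)$ is positive definite. We impose no bound or regularity on $A$ or $Y$.

A *weight* is a function $\alpha$ with $\mathbf 1^T\alpha(x)=1$. The aggregate $\alpha(x)^TM$ has mean squared error $\mathcal L(\alpha,x)=\alpha(x)^TA(x)\alpha(x)$ at $x$. The Minimal Variance Aggregate (MVA) and its variance are

$$\alpha_V(x)=V(x)A(x)^{-1}\mathbf 1,\qquad V(x)=\frac1{\mathbf 1^TA(x)^{-1}\mathbf 1}.$$

We measure a weight by its *inefficiency*

$$\mathcal I(\alpha)=\mathbb E\Big[1-\frac{V(X)}{\mathcal L(\alpha,X)}\Big]\in[0,1].$$

For a learned weight, this expectation is over a fresh input. It does not change when $A(x)$ is multiplied by any positive function of $x$.

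**Remark.** Bourdais and Owhadi evaluate PDE aggregates by a geometric mean of squared errors. If $\mathcal L(\alpha,\cdot)\le KV$, then

$$\mathcal I(\alpha)\le\mathbb E\log\frac{\mathcal L(\alpha,X)}{V(X)}\le(1+\log K)\,\mathcal I(\alpha),$$

because $1-1/r\le\log r\le(1+\log r)(1-1/r)$ for $r\ge1$. The two criteria therefore agree up to the factor $1+\log K$.

### 2.2 Data-driven aggregation

We observe $N\ge3$ independent copies $(X^i,M^i,Y^i)$. A *learning rule* is any map, possibly randomized, from this sample to a weight.

The simplest setting for MEVA has independent errors with log-linear variances. For features $\phi(x)\in\mathbb R^m$ and a matrix $B\in\mathbb R^{n\times m}$,

$$A(x)=\operatorname{Diag}\big(e^{B\phi(x)}\big),\qquad\alpha_V(x)=\operatorname{Softmax}(-B\phi(x)).\tag{2}$$

In this setting MEEA minimizes $\sum_i(Y^i-\alpha(X^i)^TM^i)^2+\lambda\|B\|^2$ over the softmax weights. We allow any minimizer up to an additive error of 1.

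**Pathological example: two loud samples.** Two observations with very large errors can determine the least squares weights everywhere.

**Proposition 1.** *Let $n=m=2$ and $\phi(x)=(1,x)$. There is a universal $c>0$ such that, for every $N\ge4$ and every fixed $\lambda\ge0$, some law of the form (1)–(2) gives MEEA expected inefficiency at least $c$.*

This failure belongs to one algorithm. We next ask what can be achieved by any algorithm.

## 3 Aggregation through relative errors

### 3.1 Modelling the weights and the error

The pseudo-dimension of a class of real functions is the largest $k$ for which there are points $z_1,\dots,z_k$ and thresholds $c_1,\dots,c_k$ such that the comparisons $f(z_i)>c_i$ realize all $2^k$ patterns. It is at most $k$ for a subset of a $k$-dimensional affine space. We assume throughout that classes are countable, or regular enough for our suprema and selections to be measurable.

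Let $\mathcal G$ be a class of weights, and let $\mathcal F$ be the class of functions $(x,z)\mapsto\alpha(x)^Tz$ with $\alpha\in\mathcal G$. An *error model* is a class $\mathcal S$ of positive functions, intended to approximate $\sqrt{V(x)}$. We say that $(\mathcal G,\mathcal S)$ has *dimensions* $(d,D)$, where $1\le d\le D$, if

- $\mathcal F$ has pseudo-dimension at most $d$;
- for each fixed $\ell\in[-1,1]$, the class of error bars $\{f+\ell s:f\in\mathcal F,\ s\in\mathcal S\}$ has pseudo-dimension at most $D$.

Neither class has to be correct. Their approximation errors are

$$a=\inf_{\alpha\in\mathcal G}\mathcal I(\alpha),\qquad b=\inf_{s\in\mathcal S}\ \mathbb P\Big(\frac{s(X)}{\sqrt{V(X)}}\notin\big[\tfrac12,2\big]\Big).$$

A family of covariance fields, as used by MEVA, supplies both classes. Direct aggregation supplies only $\mathcal G$, and we then set $\mathcal S=\emptyset$ and $b=\infty$.

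### 3.2 Two theorems on the value of an error model

For $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$, put

$$\gamma=\frac{C_0\log N\,\big(d\log N+\log\frac1\delta\big)}N,\qquad\eta=\frac{C_0\log N\,\big(D\log N+\log\frac1\delta\big)}N.$$

**Theorem 1.** *Let $(\mathcal G,\mathcal S)$ have dimensions $(d,D)$. For every law satisfying (1), the estimator $\hat\alpha\in\mathcal G$ of Section 3.3 satisfies, with probability at least $1-\delta$,*

$$\mathcal I(\hat\alpha)\le C\Big[a+\min\big\{b+\eta,\ \gamma^{1/2}(\gamma+a)^{1/4}\big\}\Big].$$

*The constant $C$ is universal, and the estimator does not use $a$ or $b$.*

The bound involves no condition number, no noise floor and no property of the design. The next theorem shows that each of its terms is needed.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $n=2$, let $1\le d\le N$ and $D\ge d$ be integers, and let $a_0,b_0\in[0,1]$. Put $r=(d/N)^{1/2}(d/N+a_0)^{1/4}$.*

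*(i) There are an input space and classes $(\mathcal G,\mathcal S)$ of dimensions $(d,10D)$ such that every learning rule satisfies*

$$\mathbb E\,\mathcal I(\hat\alpha)\ge c\big[a_0+\min\{b_0+D/N,\ r\}\big]$$

*for some law (1) with $a\le a_0$ and $b\le b_0$.*

*(ii) Let $\mathcal H$ be any $d$-dimensional linear space of continuous functions on a cube, and let $\mathcal G=\{(w,1-w):w\in\mathcal H\}$. Every learning rule satisfies $\mathbb E\,\mathcal I(\hat\alpha)\ge c(a_0+r)$ for some law (1) with $a\le a_0$.*

The rules in Theorem 2 may return weights outside $\mathcal G$. Taking $\delta=1/N$ in Theorem 1 shows that the two bounds agree up to a factor $O(\log^2N)$.

The term $r$ has a simple origin. Suppose a fraction $q$ of the inputs have $V=1$ and the others have $V=S^2$. The latter reveal little about the weights when $S^{-2}\lesssim d/N+a$. Yet about $N/(dS)$ of their residuals per parameter are of order one by chance. The fluctuations of this count hide the $qN/d$ informative residuals until $q$ reaches $\sqrt{d/(NS)}$.

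### 3.3 Defining the aggregation: the Minimal Relative Error Aggregate

Set $W=(X,M-M_n\mathbf 1)$ and $R=Y-M_n$. If $f\in\mathcal F$ corresponds to $\alpha$, then $R-f(W)=Y-\alpha(X)^TM$. Aggregation is thus a regression of $R$ on $W$.

For $f,g\in\mathcal F$, evaluated at $W$, let

$$\rho_{f,g}=\frac{2R-f-g}{g-f},$$

with $\rho_{f,g}=0$ where $f=g$. It is positive exactly when $g$ is closer to $R$ than $f$ is. For $t\in(0,1]$ and $s\in\mathcal S$, define three contrasts with values in $[-1,1]$:

$$\xi_{f,g}=\operatorname{sgn}\rho_{f,g},\qquad\psi^t_{f,g}=\frac{2t\rho_{f,g}}{1+t^2\rho_{f,g}^2},\qquad\chi^s_{f,g}=\min\Big\{1,\frac{|f-g|}s\Big\}\,\xi_{f,g}.$$

All three change sign when $f$ and $g$ are exchanged. The logarithm enters through the identity

$$\psi^1_{f,g}=\tanh\big(\log|R-f|-\log|R-g|\big).$$

A plain sum of logarithmic errors equals $-\infty$ as soon as one sample is interpolated. The bounded pairwise form avoids this.

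Write $P_N$ for the sample average and $x_+=\max(x,0)$. Define the lower confidence bound

$$\Lambda_\lambda(\varphi)=P_N\varphi-\sqrt{\lambda P_N\varphi^2}-\lambda.$$

Let $\mathcal T$ be the set of powers of two in $[1/N,1]$. The evidence against $f$ is

$$T(f)=\sup_{g\in\mathcal F}\ \max\Big\{\Lambda_\gamma(\xi_{f,g})_+^2,\ \ \max_{t\in\mathcal T}t\,\Lambda_\gamma(\psi^t_{f,g}),\ \ \sup_{s\in\mathcal S}\frac{\Lambda_\eta(\chi^s_{f,g})_+^2}{P_N(\chi^s_{f,g})^2+\eta}\Big\},\tag{3}$$

where the last term is omitted if $\mathcal S=\emptyset$. The *Minimal Relative Error Aggregate* is any $\hat f\in\mathcal F$ with $T(\hat f)\le\inf T+\gamma$, and $\hat\alpha$ is its weight.

The first test controls the mean absolute relative error. This bounds the variance of the second test, which in turn controls the mean squared relative error. The third test uses the error model to concentrate on the informative inputs.

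## 4 Consequences

### 4.1 Three exponents

Under (1), and up to logarithmic factors, Theorem 1 gives the following bounds.

| What is available | Inefficiency |
|---|---|
| An error model with $b=0$ | $a+D/N$ |
| No error model, and $a=0$ | $(d/N)^{3/4}$ |
| No error model, any $a$ | $a+(d/N)^{2/3}$ |

The last line follows from Young's inequality $\gamma^{1/2}a^{1/4}\le\frac14a+\frac34\gamma^{2/3}$.

The exponent $2/3$ cannot be improved. In the setting of Theorem 2(ii), suppose a rule guarantees $\mathbb E\mathcal I\le Ka+\varepsilon$ for all laws, with $K\ge1$. We may assume $c\le1$. Choosing $a_0=(c/2K)^{4/3}(d/N)^{2/3}$ gives $\varepsilon\ge\frac c2(c/2K)^{1/3}(d/N)^{2/3}$.

When $a=b=0$, an error model improves the worst-case rate exactly when $D$ is below $d^{3/4}N^{1/4}$, again up to logarithms.

### 4.2 MEVA with the logarithmic loss

In setting (2), the method of Bourdais and Owhadi already has the fast rate. Fit the $j$-th row of $\hat B$ by unregularized least squares of $\log\big[(M^i_j-Y^i)^2\big]$ on $\phi(X^i)$, and put $\hat\alpha=\operatorname{Softmax}(-\hat B\phi)$.

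**Proposition 2.** *Under (1)–(2), for every $B$ and every input distribution, $\mathbb E\,\mathcal I(\hat\alpha)\le6nm/(N+1)$.*

### 4.3 Regression with an unknown noise level

Theorem 1 is a case of a more general result. Let $W$ take values in any space, and suppose

$$R=f^*(W)+\sigma(W)\,\Theta\,U,\qquad\mathbb P(\Theta\le2\mid W)\ge\tfrac12,\qquad\mathbb E[\Theta^{-2}\mid W]\le\kappa.\tag{4}$$

Here $\sigma>0$, $\Theta>0$, $\kappa\ge1$, and $U$ is uniform on $[-1,1]$ and independent of $(W,\Theta)$.

By Khinchin's representation, every noise with a symmetric unimodal density has the form $\Theta U$. The first condition in (4) fixes the scale, and the second limits the sharpness of the mode. No moments are required, and the shape of the noise may depend on $W$. A standard Gaussian satisfies (4) with $\kappa=1$, where $\Theta$ is the norm of a standard Gaussian vector in $\mathbb R^3$.

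Write $u_f=\min\{1,|f-f^*|/\sigma\}$ for the truncated relative error.

**Theorem 3.** *Assume (4), and let $(\mathcal F,\mathcal S)$ satisfy the two dimension conditions of Section 3.1. Fix $\bar f\in\mathcal F$ and put $\bar a=\mathbb Eu_{\bar f}^2$. If $\mathcal S\ne\emptyset$, also fix $\bar s\in\mathcal S$ and put $\bar b=\mathbb P(\bar s/\sigma\notin[\frac12,2])$; otherwise put $\bar b=\infty$. With probability at least $1-\delta$, the estimator defined by (3) satisfies*

$$\mathbb E\,u_{\hat f}\le C(\bar a+\gamma)^{1/2},\tag{5}$$

$$\mathbb E\min\{t,u_{\hat f}\}^2\le C\big[\bar a+(t\gamma)^{1/2}(\bar a+\gamma)^{1/4}\big]\quad\text{for all }t\in(0,1],\tag{6}$$

$$\mathbb E\,u_{\hat f}^2\le C(\bar a+\bar b+\eta).\tag{7}$$

*The expectations are over a fresh $W$, and $C$ depends only on $\kappa$.*

When $f^*\in\mathcal F$, inequality (6) gives $\mathbb P(|\hat f-f^*|\ge t\sigma)\le C\gamma^{3/4}t^{-3/2}$ for $t\le1$. Suppose $\sigma\le1$ on an unknown set of probability $k/N\ge2C\gamma^{3/4}$. Then the error is $\tilde O\big((Nd^3/k^4)^{1/6}\big)$ on at least half of that set. For $d=1$, this is the rate that Compton and Valiant (2024) obtain for a common mean when $k\ge N^{1/4}$. Here it holds for every class of pseudo-dimension $d$ and every design.

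**Remark.** The estimator never evaluates $\sigma$, so $\sigma$ may depend on unobserved coordinates of the input. Multiplying $Z$ by an unobserved positive random factor, independent of $Z$ given $X$, changes neither $\alpha_V$ nor $\mathcal I$. The bound of Theorem 1 without an error model therefore also holds for multivariate Student errors with scatter matrix $A(x)$.

## 5 Discussion

Modelling the error does help input-dependent aggregation. A model of the single function $\sqrt{V(x)}$, correct within a factor of two and of fixed dimension, raises the optimal exponent from $3/4$ or $2/3$ to $1$. In the worst case one pays for the full dimension of that model. A poor error model does no harm to the rate of the estimator (3), which then falls back on the other two tests.

Several limitations remain. Theorem 1 treats solver errors as centered and conditionally Gaussian, which is a modelling assumption when the solvers are deterministic. The lower bound in $D$ uses a specially constructed error class, and particular classes may be easier. The lower bounds concern rules that see only the $N$ samples. Finally, the bounds differ by logarithmic factors, and we give no efficient algorithm for the min-max problem (3).

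## A The upper bounds

In this appendix, $P\varphi$ denotes the expectation of $\varphi(W,R)$, and $\lesssim$ hides constants that depend only on $\kappa$.

### A.1 Conditional moments of the contrasts

**Lemma 1.** *Under (4), for all $f,g$ and $t\in(0,1]$,*

$$\mathbb E[\xi_{f,g}\mid W]\ge\tfrac1{12}u_f-2\sqrt\kappa\,u_g,\tag{8}$$

$$t\,\mathbb E[\psi^t_{f,g}\mid W]\ge\tfrac1{90}\min\{t,u_f\}^2-9\kappa\,u_g^2,\tag{9}$$

$$t\,\mathbb E[(\psi^t_{f,g})^2\mid W]\le2\sqrt\kappa\,(u_f+u_g).\tag{10}$$

*Proof.* Fix $W$. After translating and rescaling, assume $f^*=0$ and $\sigma=1$. The claims are immediate if $f=g$. Otherwise put

$$h=\frac{|g-f|}2,\qquad\mu=\frac{f^2-g^2}{4h},\qquad\text{so that }|\mu|=\frac{|f+g|}2.$$

Given $\Theta=\theta$, we have $\rho_{f,g}=y/h$ with $y$ uniform on $[\mu-\theta,\mu+\theta]$. By direct integration, the conditional means of $\xi_{f,g}$ and $t\psi^t_{f,g}$ are

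$$m_1=\operatorname{sgn}(\mu)\min\Big\{1,\frac{|\mu|}\theta\Big\},\qquad m_2=\frac h{2\theta}\log\frac{(\theta+\mu)^2+h^2/t^2}{(\theta-\mu)^2+h^2/t^2}.$$

Both lie in $[-1,1]$ and have the sign of $|f|-|g|$. We consider three cases.

*Case $|f|\le|g|$.* Here $h,|\mu|\le|g|$, so $|m_1|\le|g|/\theta$. We also have $|m_2|\le8g^2/\theta^2$. This is trivial if $|g|\ge\theta/2$. Otherwise $\log(1+z)\le z$ gives

$$|m_2|\le\frac h{2\theta}\cdot\frac{4\theta|\mu|}{(\theta/2)^2}\le\frac{8g^2}{\theta^2}.$$

Averaging over $\Theta$, the two means are at least $-\sqrt\kappa\,u_g$ and $-8\kappa u_g^2$. Since $u_f\le u_g$, (8) and (9) follow.

*Case $|g|<|f|<3|g|$.* Both means are nonnegative. The right sides of (8) and (9) are nonpositive, because $u_f\le3u_g$.

*Case $|f|\ge3|g|$.* Now $h,\mu\in[|f|/3,|f|]$, and $m_1,m_2\ge0$ for every $\theta$. If $\theta\le2$, then $m_1\ge u_f/6$, and $\log z\ge1-1/z$ gives

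$$m_2\ge\frac{2h\mu}{(\theta+\mu)^2+h^2/t^2}\ge\frac{2f^2/9}{(2+|f|)^2+f^2/t^2}\ge\frac{\min\{t,|f|\}^2}{45}.$$

For the last step, the denominator is at most $10$ when $|f|\le t$ and at most $10f^2/t^2$ otherwise. The event $\Theta\le2$ has conditional probability at least $1/2$, which proves (8) and (9).

Finally, $\int_{\mathbb R}4z^2(1+z^2)^{-2}dz=2\pi$. Hence the mean of $t(\psi^t_{f,g})^2$ given $\Theta=\theta$ is at most $\min\{1,\pi h/\theta\}$. Use $h\le(|f|+|g|)/2$ and average over $\Theta$ to obtain (10). ∎

### A.2 Uniform deviations

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. If a class of sets cuts at most $\Pi$ subsets from any $2N$ points, then with probability at least $1-\delta$, every set $E$ in the class satisfies

$$\big|\sqrt{P(E)}-\sqrt{P_N(E)}\big|\le2\sqrt{\frac{\log\Pi+\log(8/\delta)}N}.\tag{11}$$

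We pass to functions one level at a time, as in Baraud (2016).

**Lemma 2.** *Let $\Phi$ be a class of functions with values in $[-1,1]$, and let $v\ge1$. Suppose that for each $\ell\in(0,1)$, each of the families $\{\varphi>\ell\}$ and $\{\varphi<-\ell\}$, $\varphi\in\Phi$, cuts at most $(2N+1)^v$ subsets from any $2N$ points. Let $\lambda\ge C_1\log N\,(v\log N+\log\frac1\delta)/N$, with $C_1$ a large universal constant. With probability at least $1-\delta$, every $\varphi\in\Phi$ satisfies*

$$|P\varphi-P_N\varphi|\le\sqrt{\lambda P_N\varphi^2}+\lambda,\qquad P\varphi^2\le2P_N\varphi^2+\lambda,\qquad P_N\varphi^2\le2P\varphi^2+\lambda.\tag{12}$$

*Proof.* Apply (11) to both families at the levels $j/N$, $1\le j<N$. Put $\zeta=4\big(v\log(2N+1)+\log(16N/\delta)\big)/N$. With probability at least $1-\delta$, all these level sets satisfy

$$|P(E)-P_N(E)|\le2\sqrt{\zeta P_N(E)}+\zeta,\qquad P(E)\le2P_N(E)+2\zeta,\qquad P_N(E)\le2P(E)+2\zeta.$$

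Define $\tilde\varphi=\frac1N\sum_j\big(1\{\varphi>j/N\}-1\{\varphi<-j/N\}\big)$. Then $|\varphi-\tilde\varphi|\le1/N$, $0\le\varphi^2-\tilde\varphi^2\le2/N$, and

$$\tilde\varphi^2=\sum_j\frac{2j-1}{N^2}\,1\{|\varphi|>j/N\}.$$

Summing the inequalities for sets with these coefficients proves the last two claims.

For the first claim, put $p_j=P_N(|\varphi|>j/N)$. By Cauchy–Schwarz,

$$\frac1N\sum_j\sqrt{p_j}\le\Big(\sum_j\frac{2j-1}{N^2}p_j\Big)^{1/2}\Big(\sum_j\frac1{2j-1}\Big)^{1/2}\le\sqrt{(1+\log N)P_N\varphi^2}.$$

Therefore $|P\varphi-P_N\varphi|\le\sqrt{8\zeta(1+\log N)P_N\varphi^2}+2\zeta+2/N$. ∎

### A.3 Proof of Theorem 3

The claims are trivial if $\gamma>1$, so assume $\gamma\le1$.

**Step 1: concentration.** Only contrasts involving the fixed function $\bar f$ will be needed. By Sauer's lemma, comparing $g\in\mathcal F$ with one prescribed threshold at each of $2N$ points gives at most $(2N+1)^d$ patterns. The same holds when some comparisons are non-strict, as one sees by slightly moving the thresholds.

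At a fixed data point,

$$\rho_{\bar f,g}=\frac{2(R-\bar f)}{g-\bar f}-1$$

is monotone in the value of $g$ on each side of $\bar f$. Each level set of $\xi_{\bar f,g}$ or $\psi^t_{\bar f,g}$ in Lemma 2 requires $\rho_{\bar f,g}$ to lie in a fixed interval that excludes zero. It therefore requires the value of $g$ to lie in a union of at most two intervals, which is decided by four comparisons. Allowing for the choice of contrast and of $t\in\mathcal T$, Lemma 2 applies with $v=5d$.

Next,

$$\{\chi^s_{\bar f,g}>\ell\}=\{\rho_{\bar f,g}>0\}\cap\big(\{g-\ell s>\bar f\}\cup\{g+\ell s<\bar f\}\big),$$

and similarly for the negative levels. Here Lemma 2 applies with $v=6D$.

Thus, for $C_0$ large enough, there is an event of probability at least $1-\delta$ on which (12) holds for all these contrasts and their negatives. We take $\lambda=\gamma$ for $\xi$ and $\psi^t$, and $\lambda=\eta$ for $\chi^s$. We work on this event, where

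$$\Lambda_\lambda(\varphi)\le P\varphi\le\Lambda_\lambda(\varphi)+3\sqrt{\lambda P\varphi^2}+4\lambda.\tag{13}$$

**Step 2: there is little evidence against $\bar f$.** Write $\bar u=u_{\bar f}$. By antisymmetry and Lemma 1, every $g$ satisfies

$$\mathbb E[\xi_{\bar f,g}\mid W]\le2\sqrt\kappa\,\bar u,\qquad t\,\mathbb E[\psi^t_{\bar f,g}\mid W]\le9\kappa\,\bar u^2.$$

By (13), the first two terms of (3) at $\bar f$ are at most $4\kappa\bar a$ and $9\kappa\bar a$.

For the third term, write $\chi=\omega\,\xi_{\bar f,g}$ with $\omega=\min\{1,|\bar f-g|/s\}$. The noise has no atoms, so $\chi^2=\omega^2$ almost surely. Cauchy–Schwarz and (12) give

$$(P\chi)_+^2\le4\kappa\bar a\,P\chi^2\le8\kappa\bar a\,(P_N\chi^2+\eta).$$

Hence $T(\bar f)\le9\kappa\bar a$, and so

$$T(\hat f)\le9\kappa\bar a+\gamma.\tag{14}$$

In the remaining steps we take $f=\hat f$ and $g=\bar f$ in (3), and write $u=u_{\hat f}$.

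**Step 3: the sign test.** By (8), (13) and (14),

$$\tfrac1{12}\mathbb Eu-2\sqrt{\kappa\bar a}\le P\xi_{\hat f,\bar f}\le\sqrt{T(\hat f)}+3\sqrt\gamma+4\gamma\lesssim\sqrt{\bar a+\gamma}.$$

This proves (5).

**Step 4: the logarithmic tests.** By (10) and (5), $tP(\psi^t_{\hat f,\bar f})^2\lesssim\sqrt{\bar a+\gamma}$. For $t\in\mathcal T$, inequalities (9), (13) and (14) then give

$$\mathbb E\min\{t,u\}^2\lesssim\bar a+\gamma+(t\gamma)^{1/2}(\bar a+\gamma)^{1/4}.$$

Rounding up to an element of $\mathcal T$ extends this to all $t\in[\sqrt\gamma,1]$. In that range $\gamma\le t^{1/2}\gamma^{3/4}$, so the middle term can be dropped. For $t<\sqrt\gamma$, the left side is at most $t^2\le t^{1/2}\gamma^{3/4}$. This proves (6).

**Step 5: the test with error bars.** Assume $\mathcal S\ne\emptyset$. Put $J=\mathbb Eu^2$, $\omega=\min\{1,|\hat f-\bar f|/\bar s\}$ and $\chi=\chi^{\bar s}_{\hat f,\bar f}$. Where $\bar s/\sigma\in[\frac12,2]$, the triangle inequality gives $\frac12(u-\bar u)\le\omega\le2(u+\bar u)$. Therefore

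$$\mathbb E[\omega u]\ge\tfrac12\big(J-\bar b-\sqrt{\bar aJ}\big),\qquad P\chi^2=\mathbb E\omega^2\le8J+8\bar a+\bar b.$$

By (8),

$$P\chi\ge\tfrac1{12}\mathbb E[\omega u]-2\sqrt{\kappa\bar a\,\mathbb E\omega^2}.$$

By (3), (12), (13), (14) and $\gamma\le\eta$,

$$P\chi\lesssim\sqrt{(\bar a+\eta)(\mathbb E\omega^2+\eta)}.$$

With $z=\bar a+\bar b+\eta$, these inequalities give $J\lesssim z+\sqrt{z(J+z)}$. Hence $J\lesssim z$, which is (7). ∎

### A.4 Proof of Theorem 1

Take $W$ and $R$ as in Section 3.3, and let $f^*$ correspond to $\alpha_V$. Then $R-f^*(W)=-\alpha_V^TZ$, which has law $\mathcal N(0,V(X))$ given $X$. Since $A\alpha_V=V\mathbf 1$, this residual is uncorrelated with every $Z_j-Z_n$ given $X$, and so conditionally independent of them. Thus (4) holds with $\sigma=\sqrt V$ and $\kappa=1$.

Let $f$ correspond to a weight $\alpha$. Then $f-f^*=(\alpha-\alpha_V)^TZ$ is centered Gaussian given $X$, with variance $\mathcal L(\alpha,X)-V(X)$. Put $\nu=\mathcal L(\alpha,X)/V(X)-1$, and let $G$ be an independent standard Gaussian. Then

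$$\mathbb Eu_f^2=\mathbb E\min\{1,\nu G^2\},\qquad\mathcal I(\alpha)=\mathbb E\frac\nu{1+\nu}.$$

Since $\mathbb E\min\{1,G^2\}>1/2$, the mean of $\min\{1,\nu G^2\}$ given $X$ lies between $\frac12\min\{1,\nu\}$ and $\min\{1,\nu\}$. Consequently

$$\tfrac12\mathcal I(\alpha)\le\mathbb Eu_f^2\le2\mathcal I(\alpha).$$

Choose $\bar f$ and $\bar s$ with $\bar a\le2a+\gamma$ and $\bar b\le b+\eta$. If $\gamma\le1$, inequality (6) at $t=1$ and inequality (7) give the theorem. If $\gamma>1$, it is trivial. ∎

## B The lower bounds

### B.1 The laws and the classes

Put $\gamma_0=d/N$ and $S=8/\sqrt{\gamma_0+a_0}$, so that $S>5$. Fix a prime $p>\max\{D,16(N+1)^2\}$. Inputs are triples $x=(j,u,v)\in\{1,\dots,d\}\times\mathbb F_p^2$, and we call $j$ the cell of $x$.

Given a polynomial $g$ over $\mathbb F_p$ and $q\in[0,1/2]$, draw an input as follows. Choose $j$ and $u$ uniformly and independently. With probability $q$, set $v=g(u)$ and call the input *marked*. Otherwise choose $v$ uniformly among the other $p-1$ values.

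Given functions $w_V$ and $\sigma\ge1$, let $Y=0$ and

$$Z_1=(1-w_V)G+\sigma G',\qquad Z_2=-w_VG+\sigma G',$$

where $G,G'$ are independent standard Gaussians. This law satisfies (1). The weight $(w,1-w)$ has error $(w-w_V)G+\sigma G'$. Hence $V=\sigma^2$, and the inefficiency at an input is

$$\frac{(w-w_V)^2}{(w-w_V)^2+\sigma^2}.\tag{15}$$

Let $\mathcal G$ consist of the weights with $w\in[0,1]$ depending only on the cell. Its pseudo-dimension is at most $d$. Let $\mathcal S$ contain the constants $1$ and $S$. For each $g$ of degree less than $D$, let it also contain the function equal to $1$ on the graph of $g$ and to $S$ elsewhere.

These graphs form a class of VC dimension at most $D$, since $D$ points determine such a polynomial. By Sauer's lemma, $\mathcal S$ has at most $(10e)^D+2$ restrictions to any $10D$ points. For each restriction and each fixed $\ell$, the functions $f+\ell s$ give at most $(10e)^D$ patterns against fixed thresholds. The product is less than $2^{10D}$, so $(\mathcal G,\mathcal S)$ has dimensions $(d,10D)$.

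### B.2 Marked inputs cannot be recognized

Draw $g$ uniformly among the polynomials of degree less than $k$, where $k\le p$. Its values at any $k$ distinct points are independent and uniform, by Lagrange interpolation (Joffe, 1974). Draw a test input $X^0$ together with the sample. In B.3 and B.4, the error law at an input depends only on its cell, its mark, and parameters drawn independently of $g$.

Define an *ideal experiment* with the same cells, marks and errors, in which all pairs $(u,v)$ are uniform and independent of everything else. Condition on the parameters other than $g$, the cells and the marks, and suppose that at most $k$ of the $N+1$ inputs are marked. Then the joint laws of $X^0$ and the sample in the two experiments are within total variation distance

$$\frac{N+1}p+\frac{N(N+1)}{2p}\le\frac1{16}.\tag{16}$$

The first term pays for replacing each unmarked $v$ by a fresh uniform value. The second bounds the probability that two of the $u$'s coincide. When they are distinct, the marked values $g(u)$ are independent and uniform.

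### B.3 The estimation term

Set $q=\frac1{32}\min\{b_0+D/N,\ r\}$, and draw $\tau$ uniformly from $\{0,1\}^d$. In cell $j$, define the law as follows.

- Marked inputs have $\sigma=1$ and $w_V=\tau_j$.
- Unmarked inputs have $\sigma=S$. They have $w_V=\tau_j$ if $a_0<\gamma_0$, and $w_V=1/2$ otherwise.

If $a_0<\gamma_0$, then $a=0$. Otherwise the weight $w=\tau_j$ shows that $a\le1/(4S^2)\le a_0/128$.

If $b_0\ge D/N$, take $k=N+1$. The constant $S$ then shows that $b\le q\le b_0$. If $b_0<D/N$, take $k=D$. Then $\sigma\in\mathcal S$ and $qN\le k/16$. In both cases the laws are admissible, and the sample contains at least $k$ marked inputs with probability at most $1/16$.

Consider the ideal experiment. Observing $Z$ is equivalent to observing $G=Z_1-Z_2$ and $Z_2$, and $Z_2\mid G\sim\mathcal N(-w_VG,\sigma^2)$. Let $Q$ be the law of $Z$ for $(w_V,\sigma)=(1/2,S)$. Let $P_{\rm m}$ and $P_{\rm u}$ be its laws at marked and unmarked inputs of a given cell. Gaussian integration gives the chi-squared divergence

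$$1+\chi^2(P_{\rm m}\|Q)=\frac S{\sqrt{2-S^{-2}}}\ \mathbb E\exp\Big(\frac{G^2}{4(2S^2-1)}\Big)\le\sqrt2\,S.$$

If $a_0\ge\gamma_0$, then $P_{\rm u}=Q$. Otherwise

$$\chi^2(P_{\rm u}\|Q)=\mathbb E\,e^{G^2/(4S^2)}-1\le\frac1{2S^2}\le\frac{\gamma_0}{64}.$$

Since $q^2S\le r^2S/1024=\gamma_0/128$, in both cases

$$\chi^2\big((1-q)P_{\rm u}+qP_{\rm m}\,\big\|\,Q\big)\le2\chi^2(P_{\rm u}\|Q)+2q^2\chi^2(P_{\rm m}\|Q)\le\frac{\gamma_0}8.$$

Fix the cell $j$ of $X^0$ and all bits other than $\tau_j$. Compare the sample with a reference sample that uses $Q$ in cell $j$. Each observation falls in that cell with probability $1/d$, so the Kullback–Leibler divergence is at most $N\gamma_0/(8d)=1/8$. By Pinsker's inequality, the sample laws for $\tau_j=0$ and $\tau_j=1$ are each within total variation $1/4$ of the reference. They are therefore within $1/2$ of each other.

Any guess of $\tau_j$ is thus wrong with probability at least $1/4$. In particular, the learned weight $\hat w$ satisfies $|\hat w(X^0)-\tau_j|\ge1/2$ with probability at least $1/4$. In the ideal experiment this event is independent of the mark of $X^0$.

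Now return to the real experiment and condition on $X^0$ being marked. By (16), the event has probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$. On it, (15) is at least $1/5$. The average of $\mathbb E\mathcal I(\hat\alpha)$ over $(\tau,g)$ is therefore at least $q/40$, and some fixed $(\tau,g)$ attains this bound.

### B.4 The approximation term

Assume $a_0>0$. Take $\sigma\equiv1$, $q=a_0/2$ and $k=N+1$. Let $w_V=1$ at marked inputs and $w_V=0$ elsewhere. Then $b=0$, and the weight $w\equiv0$ gives $a\le q/2\le a_0$.

In the ideal experiment, $\hat w(X^0)$ is independent of the mark of $X^0$. By (16), the real experiment satisfies

$$\mathbb P\big(\hat w(X^0)\le\tfrac12\mid\text{marked}\big)+\mathbb P\big(\hat w(X^0)>\tfrac12\mid\text{unmarked}\big)\ge\tfrac78.$$

On either event (15) is at least $1/5$, and both types of input have probability at least $q$. Hence $\mathbb E\mathcal I(\hat\alpha)\ge7q/40\ge a_0/12$ for some $g$.

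The larger of the bounds in B.3 and B.4 proves Theorem 2(i).

### B.5 Linear spaces of weights

Use the constructions above with $b_0=1$ and $D=d$. Then $q=r/32$ in B.3, because $r\le2\sqrt{\gamma_0}\le1+\gamma_0$.

Since $\dim\mathcal H=d$, there are points $x_1,\dots,x_d$ and functions $e_1,\dots,e_d\in\mathcal H$ with $e_i(x_j)=1\{i=j\}$. Identify the $p^2$ inputs of cell $j$ with distinct points of the cube near $x_j$. In B.3, replace the value $\tau_j$ of $w_V$ by $w_\tau(x)=\sum_i\tau_ie_i(x)$, which is a member of $\mathcal H$.

As the points approach $x_j$, the sample laws converge in total variation to those of B.3. The losses (15) converge uniformly in $w$. There are finitely many pairs $(\tau,g)$, so for close enough points the bound $q/80$ holds for every rule.

If $a_0<\gamma_0$, the weight $w_\tau$ still gives $a=0$. Otherwise it gives $a\le a_0/128+o(1)\le a_0$. The construction of B.4 needs no change, since $0\in\mathcal H$. This proves Theorem 2(ii). ∎

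## C The two original methods

### C.1 Proof of Proposition 1

Let $X$ take the values $0,1,2$ with probabilities $1-2/N,\ 1/N,\ 1/N$. Let $Z_j=K^XG_j$, where $G_1,G_2$ are independent standard Gaussians. This law has the form (2), with $\alpha_V=(\frac12,\frac12)$. The squared residual of the weight $(w,1-w)$ is

$$K^{2X}(G_1-G_2)^2\,(w(X)-y)^2,\qquad y=\frac{G_2}{G_2-G_1}.$$

Consider the event that exactly one observation has $X=1$, exactly one has $X=2$, and their values of $y$ satisfy $y_1\in(0.7,0.8)$ and $y_2\in(0.2,0.3)$. The first two conditions have probability $(1-1/N)(1-2/N)^{N-2}\ge\frac34e^{-2}$. The variable $y$ has a fixed Cauchy law. So the event has probability bounded below, uniformly in $N$ and $K$.

On this event some parameter gives $w(1)=y_1$ and $w(2)=y_2$ exactly. Its penalized objective is finite and does not depend on $K$. Any approximate minimizer therefore satisfies $\hat w(1)\to y_1$ and $\hat w(2)\to y_2$ as $K\to\infty$.

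The logit of $\hat w$ is affine in $x$, so

$$\operatorname{logit}\hat w(0)\to2\operatorname{logit}y_1-\operatorname{logit}y_2>3\operatorname{logit}0.7>\operatorname{logit}0.9.$$

For large $K$, the inefficiency at $0$ thus exceeds $1-0.5/0.82>1/3$. This input has probability at least $1/2$. Fatou's lemma as $K\to\infty$ completes the proof. ∎

### C.2 Proof of Proposition 2

Condition on the sample inputs and on a fresh input $X^0$. Suppose first that $\phi(X^0)$ lies in the span of the sample features. The fitted value at $X^0$ is then a linear combination of the responses, with coefficients $l_i$ that satisfy $\sum_il_i\phi(X^i)=\phi(X^0)$. Put $H=\sum_il_i^2$.

Each response is the true log-variance plus an independent copy of $\log G^2$, whose variance is $\pi^2/2$. The mean of this noise shifts all $n$ fitted values equally and cancels in the softmax. The remaining errors $\varepsilon_j$ are centered, with variance $\pi^2H/2$.

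Put $z_j=e^{-\varepsilon_j}$ and $E=\max_j|\varepsilon_j|$. At $X^0$, the identity $A_{jj}=V/\alpha_{V,j}$ gives

$$\frac V{\mathcal L(\hat\alpha,X^0)}=\frac{\big(\sum_j\alpha_{V,j}z_j\big)^2}{\sum_j\alpha_{V,j}z_j^2}\ge\frac1{\cosh^2E}.$$

To see the inequality, average $z_j^2+1\le2z_j\cosh E$ with the weights $\alpha_{V,j}$ and use $2\sqrt y\le y+1$. The inefficiency at $X^0$ is thus at most $\tanh^2E\le\min\{1,\sum_j\varepsilon_j^2\}$. Its conditional mean is at most

$$\min\Big\{1,\frac{\pi^2n}2H\Big\}\le\Big(1+\frac{\pi^2n}2\Big)\frac H{1+H}\le6n\,\frac H{1+H}.$$

By the Sherman–Morrison formula, $H/(1+H)$ is the leverage of $X^0$ in the design formed by all $N+1$ inputs. If $\phi(X^0)$ lies outside the span, its leverage is $1$, so the bound of $6n$ times the leverage still holds. The leverages are exchangeable and sum to at most $m$. Each therefore has mean at most $m/(N+1)$. ∎
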